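\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\KL}{\mathrm{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf Exact least favorable submodels for continuous-time g-computation, with simultaneous targeted maximum likelihood estimation of recurrent event and survival curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Targeted maximum likelihood estimation in continuous time moves fitted intensities in a direction that itself depends on the fit. The update is therefore iterated or traced in small steps, and its endpoint is hard to control. We show that for any collection of g-computation means, finite or infinite, there is one submodel through the initial fit whose scores give the efficient influence curves at every one of its points. It is obtained from a single backward equation. The intensities may depend on the entire history, and the number of events is unbounded. The submodel attains each possible value of a finite-dimensional target exactly once. A parametric intensity model returns the correct mean under arbitrary misspecification if and only if it is a union of pieces of such submodels. Maximum likelihood in the submodel is double robust from any bounded initial fit, and efficient under the product rate condition. For infinitely many targets we construct one fitted law that is efficient uniformly over the mean function, the survival curve and the distributions of all event times, with rate conditions on the initial estimators only. We also show that the intercept-only update proposed for recurrent events can fail to have a solution with probability tending to one.
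\end{abstract}

\section{Introduction}

The expected number of recurrent events is a standard summary of disease burden when follow-up may end in death (Cook and Lawless, 1997). Augmented inverse probability weighted estimators of it have been developed by Cortese and Scheike (2022, 2026) and Baer et al.\ (2023). Rytgaard and van der Laan (2024a) allow censoring to depend on past events and propose a substitution estimator. They fit intensities, update them by targeted maximum likelihood estimation (TMLE; van der Laan and Rubin, 2006), and evaluate the g-computation formula (Robins, 1986). The appeal of this route is that all estimates come from one probability law. They close with two questions: whether the repeated rounds of targeting can be avoided, and how to target events and survival jointly.

Both questions meet the same obstacle. The efficient influence curve contains clever covariates, which are conditional expectations under the current fit, and they change as soon as the fit is updated. In discrete time one can work backwards through the time points (Bang and Robins, 2005; Stitelman et al., 2012). In continuous time the update is iterated (Rytgaard et al., 2022). Van der Laan and Gruber (2016) introduced universal least favorable submodels, which are curves whose score is the efficient influence curve at every point. They are defined by a differential equation on the model, and outside single time point problems they are usually traced in small steps. For several targets one follows a data-dependent curve (Cai and van der Laan, 2020; Rytgaard and van der Laan, 2024b). Recent work continues to iterate or to integrate numerically (Cho et al., 2024; Wei, 2026), and convergence of the iterations is studied under regularity conditions by Li and Gan (2025). One-dimensional updates are known to preserve the initial rate of convergence under suitable conditions (van der Laan, 2017). A long data-dependent path is harder to analyze, because it may leave any class of manageable complexity.

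A fixed $d$-dimensional submodel that is least favorable at every point would remove this obstacle. Its existence requires $d$ vector fields on the model to commute, which cannot be expected of general parameters. Our main result is that \emph{for g-computation means they all commute, and their joint flow can be written down}. The set of intensities is an affine space whose translations are indexed by outcomes. The velocity of the translation by an outcome is the weighted clever covariate of that outcome (Theorem~\ref{thm:main}).

This has three consequences. First, it characterizes the parametric intensity models whose likelihood fit gives the correct marginal mean under misspecification (Theorem~\ref{thm:robust}). Second, targeting finitely many parameters becomes one likelihood maximization, which is double robust however wrong the initial intensities are (Theorem~\ref{thm:finite}). Third, every path along clever covariates stays inside one fixed family, however often it turns. This lets us prove that targeting infinitely many parameters terminates, preserves the initial rate and is uniformly efficient (Theorem~\ref{thm:infinite}). To our knowledge, this is the first such guarantee for history-dependent intensities that assumes nothing about the output of the targeting step.

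The backward equation we use comes from entropy-regularized control (Todorov, 2007; Ziebart et al., 2010; Neu et al., 2017). For finite discounted Markov decision processes, M\"uller and Cayci (2024) observed that entropy-regularized optimal policies trace the natural gradient flow of the reward. That is a one-parameter, discrete-time relative of Theorem~\ref{thm:main}(b). Our divergence identity is a sequential form of the projection identity of Csisz\'ar (1975). What we add is the structure for history-dependent counting processes, its identification with least favorable submodels, and the statistical theory that follows.

Sections~\ref{sec:setting} and~\ref{sec:target} give the setting and the parameters. Section~\ref{sec:eff} constructs the submodel, and Section~\ref{sec:tmle} studies the resulting estimators. Section~\ref{sec:eval} shows how to evaluate the submodel, Section~\ref{sec:example} gives an example, and Section~\ref{sec:disc} concludes. Proofs are in the Supplementary Material at the end.

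\section{Setting and notation}\label{sec:setting}

We observe $n$ independent subjects on $[0,\tau]$. The data $O\sim P_0$ on a subject consist of baseline covariates $L\sim\mu_0$, a binary treatment $A$, and counting processes $N^x$, $x\in\mathcal E$, observed until a censoring time $T^c$. The set $\mathcal E$ is finite. It contains the recurrent event $y$ and death $d$, and further types may record changes in discrete time-dependent covariates. We study the arm $A=1$. The other arm involves separate intensities and is handled in the same way.

A history $H$ consists of $L$ and a finite ordered list of event times and types. We write $H_t$ for the history strictly before $t$, and $H^{t,x}$ for $H$ with an event of type $x$ appended at time $t$. Let $\ZZ$ be the known measurable set of triples $(t,H,x)$ such that an event of type $x$ is possible at $t$ after $H$. No event is possible after death. Sums over $x$ always range over the possible types. Let $\BB$ be the space of bounded measurable functions $b=b^x(t,H)$ on $\ZZ$, with the supremum norm $\|\cdot\|_\infty$. The model for the intensities is
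\[
\QQ=\{\lambda:\log\lambda\in\BB\}.
\]
It imposes no smoothness, no summary of the history, and no bound on the number of events.

Let $\EE_\lambda$ denote expectation for the uncensored process with $L\sim\mu_0$ and intensities $\lambda$. Define a finite measure on $\ZZ$ by
\[
\int b\,dm_\lambda=\EE_\lambda\int_0^\tau\sum_x b^x(t,H_t)\,dt .
\]
The measures $m_\lambda$, $\lambda\in\QQ$, have the same null sets. Linear independence and ``a.e.'' refer to these null sets. The true intensities are $\lambda_0\in\QQ$. We put $m_0=m_{\lambda_0}$ and write $\|\cdot\|$ for the norm of $L_2(m_0)$.

Let $R_t=\1\{A=1,T^c\ge t\}$. While $R_t=1$, the observed process $N^x$ has intensity $\lambda_0^x(t,H_t)$. With $\pi_0$ the treatment probability and $\lambda_0^c$ the censoring intensity, the clever weight is
\[
w_0(t,H)=\Big[\pi_0(1\mid L)\exp\Big\{-\int_0^t\lambda_0^c(s,H_s)\,ds\Big\}\Big]^{-1}.
\]
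The factorization of the likelihood (Andersen et al., 1993) gives
\begin{equation}\label{eq:ipw}
\EE_{P_0}\int_0^\tau R_t\sum_x b^x(t,H_t)\,dt=\int (b/w_0)\,dm_0 .
\end{equation}
We assume that $w_0$ is bounded. Censoring may depend on the whole observed past.

\section{Target parameters}\label{sec:target}Each $a\in\BB$ defines an outcome and its g-computation mean,
\[
f_a=\sum_x\int_0^\tau a^x(t,H_t)\,N^x(dt),\qquad \Psi_a(\lambda)=\EE_\lambda f_a .
\]
The choices
\begin{equation}\label{eq:class}
\1\{x=y,\,t\le s\},\qquad \1\{x=d,\,t\le s\},\qquad \1\{x=y,\,t\le s,\,N^y(t-)=j-1\}
\end{equation}
give the expected number of recurrent events by time $s$, the risk of death by $s$, and the probability of at least $j$ events by $s$. By telescoping over events, every bounded function of the path differs from some $f_a$ by a function of $L$. The parameters are causal under conditional exchangeability and coarsening at random; see Rytgaard and van der Laan (2024a) and Ryalen et al.\ (2026).

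\section{Nonparametric efficient estimation}\label{sec:eff}

\subsection{Efficient influence curve and double robustness}

Call a function \emph{admissible} if it has the form $Z(t,H)=\int_t^\tau z(s,H)\,ds$ with $z$ bounded and measurable, for $t$ between the last event of $H$ and $\tau$. We write $-\partial_tZ=z$ and $\Delta^xZ(t,H)=Z(t,H^{t,x})-Z(t,H)$. The expected remaining outcome $V_b^\lambda(t,H)$ is the admissible solution of
\begin{equation}\label{eq:linear}
-\partial_tV=\sum_x\lambda^x(b^x+\Delta^xV).
\end{equation}
The clever covariate is $h_b(\lambda)=b+\Delta V_b^\lambda\in\BB$. For a weight function $w$, define
\begin{align*}
D_b(\lambda,w)&=\sum_x\int_0^\tau R_t\,w\,h_b^x(\lambda)\,\{N^x(dt)-\lambda^x\,dt\},\\
\Gamma_b(\lambda,w)&=V_b^\lambda(0,L)+D_b(\lambda,w).
\end{align*}
The efficient influence curve is $\phi_b^*=\Gamma_b(\lambda_0,w_0)-\Psi_b(\lambda_0)$ (van der Laan and Robins, 2003; Rytgaard and van der Laan, 2024a). Lemma~\ref{lem:dynkin} below gives, for $\lambda,\lambda'\in\QQ$,
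\begin{equation}\label{eq:diff}
\Psi_b(\lambda')-\Psi_b(\lambda)=\int h_b(\lambda)(\lambda'-\lambda)\,dm_{\lambda'} .
\end{equation}
Together with \eqref{eq:ipw}, this yields the familiar double robust remainder
\begin{equation}\label{eq:rem}
P_0\Gamma_b(\lambda,w)-\Psi_b(\lambda_0)=\int(w/w_0-1)\,h_b(\lambda)(\lambda_0-\lambda)\,dm_0 .
\end{equation}
We estimate $\mu_0$ by the empirical distribution. Targeting then means finding $\lambda$ with $\Pn D_b(\lambda,\hat w)\approx0$.

\subsection{An exact least favorable submodel}

Fix $v\in\BB$ with $v\ge1$. It is the part of the clever weight that is placed in the submodel, and the rest goes into the loss function. The two main choices are $v=w$ and $v=1$. Put $\xi(k)=(e^{vk}-1)/v$, and replace \eqref{eq:linear} by
\begin{equation}\label{eq:bellman}
-\partial_tU=\sum_x\lambda^x\,\xi(a^x+\Delta^xU).
\end{equation}
We also use the divergence
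\[
\KL(\lambda'\|\lambda)=\int v^{-1}\{\lambda'\log(\lambda'/\lambda)-\lambda'+\lambda\}\,dm_{\lambda'}\ \ge0 .
\]
For $v=w_0$ it is the Kullback--Leibler divergence between two observed data distributions that differ only in these intensities.

\begin{thm}\label{thm:main}
For every $\lambda\in\QQ$ and $a\in\BB$, equation \eqref{eq:bellman} has a unique admissible solution $U_a^\lambda$. Define
\begin{equation}\label{eq:T}
T_a\lambda=\lambda\exp\{v(a+\Delta U_a^\lambda)\}\in\QQ .
\end{equation}
\begin{enumerate}
\item[(a)] $T_bT_a=T_{a+b}$. For any $\lambda,\lambda'\in\QQ$ there is exactly one $a\in\BB$ with $T_a\lambda=\lambda'$.
\item[(b)] The map $a\mapsto\log T_a\lambda$ is continuously differentiable on $\BB$, and for all $a,b\in\BB$,
\[
\frac{d}{d\eps}\Big|_{\eps=0}\log T_{a+\eps b}\lambda=v\,h_b(T_a\lambda).
\]
\item[(c)] Let $s\mapsto\log\lambda(s)$ be continuously differentiable and $s\mapsto b(s)$ continuous, as maps into $\BB$. If $\partial_s\log\lambda(s)=v\,h_{b(s)}(\lambda(s))$ a.e.\ for each $s$, then $\lambda(s)=T_{g(s)}\lambda(0)$ a.e., where $g(s)=\int_0^sb(u)\,du$.
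\item[(d)] For all $\lambda'\in\QQ$,
\[
\Psi_a(\lambda')-\EE\, U_a^\lambda(0,L)=\KL(\lambda'\|\lambda)-\KL(\lambda'\|T_a\lambda).
\]
\end{enumerate}
\end{thm}

The clever covariate in (b) belongs to the updated intensities $T_a\lambda$. Thus the orbit $\{T_a\lambda:a\in\mathcal S\}$ of any linear space $\mathcal S\subset\BB$ is least favorable at each of its points, for all outcomes in $\mathcal S$ at once. Part (c) says that the endpoint of continuous targeting depends only on the net distance moved for each outcome. In particular, the paths of van der Laan and Gruber (2016), applied to log-intensities, lie in the orbit.

\begin{remark}
Existence, the identity $T_bT_a=T_{a+b}$ and part (b) hold with the same proofs for $v\ge0$, where $\xi(k)=k$ if $v=0$. Types with $v^x=0$ are left unchanged. They can represent treatment processes whose intensities are set by a stochastic intervention.
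\end{remark}

\subsection{Robust working models}

Consider a working model $\lambda_\beta=\exp(\theta_\beta)$, with $\beta$ in an open subset of a Euclidean space. Assume that $\beta\mapsto\theta_\beta\in\BB$ is continuously differentiable and that its partial derivatives $\dot\theta_\beta$ are linearly independent. Fit it by maximum likelihood with weights $w_0/v$. For $v=w_0$ this is ordinary maximum likelihood. When the data have intensities $\lambda'$, the population likelihood equation is
\begin{equation}\label{eq:score}
\int(\dot\theta_\beta/v)(\lambda'-\lambda_\beta)\,dm_{\lambda'}=0 .
\end{equation}
We call the model \emph{robust for $a$} if \eqref{eq:score} implies $\Psi_a(\lambda_\beta)=\Psi_a(\lambda')$, for all $\beta$ and all $\lambda'\in\QQ$.

\begin{thm}\label{thm:robust}
(a) Let $a_1,\dots,a_d\in\BB$ be linearly independent. Write $\Psi=(\Psi_{a_1},\dots,\Psi_{a_d})$ and $\lambda(\eps)=T_{\eps\cdot a}\lambda$. The set $\Psi(\QQ)$ is open, and for every $\lambda\in\QQ$ the map $\eps\mapsto\Psi(\lambda(\eps))$ is a $C^1$ diffeomorphism from $\R^d$ onto $\Psi(\QQ)$. If $\Psi(\lambda')=\Psi(\lambda(\eps))$, then
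\[
\KL(\lambda'\|\lambda)=\KL(\lambda'\|\lambda(\eps))+\KL(\lambda(\eps)\|\lambda).
\]
(b) A working model is robust for $a\in\BB$ if and only if through every $\beta$ there is a $C^1$ curve $\beta(\eps)$, with $\beta(0)=\beta$, such that $\lambda_{\beta(\eps)}=T_{\eps a}\lambda_\beta$ a.e.\ for all small $|\eps|$.
\end{thm}

By (a), the orbit contains the closest law with any prescribed value of the target, however far that value is from $\Psi(\lambda)$. Any attainable marginal means can therefore be combined with any working description of the dependence on the history. This is a counting process version of the mixed parametrization of Barndorff-Nielsen (1978); compare Evans and Didelez (2024). Part (b) shows that the orbits cannot be avoided by any robust parametric fit. They play the role of the intercept in a canonical generalized linear model (Rosenblum and van der Laan, 2010).

\section{Targeted maximum likelihood estimation}\label{sec:tmle}

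\begin{assumption}\label{ass}
The initial estimators $\hat\lambda,\hat w$ and the function $v$ are computed from an independent training sample. For a constant $B$, we have $\|\log\lambda_0\|_\infty\le B$ and $\|\log\hat\lambda\|_\infty\le B$, and $w_0,\hat w,v$ take values in $[1,B]$.
\end{assumption}

Write $\delta_Q=\|\hat\lambda-\lambda_0\|$ and $\delta_G=\|\hat w-w_0\|$. To use all the data, apply the procedures below within each of a fixed number of equal folds and average. The expansions then hold for the full sample, and the estimates are still means under one law, namely the mixture of the fitted laws.

For $g\in\BB$, the weighted log-likelihood ratio and the substitution estimator are
\begin{align*}
\ell(g)&=\sum_x\int_0^\tau R_t\frac{\hat w}{v}\Big\{\log\frac{(T_g\hat\lambda)^x}{\hat\lambda^x}\,N^x(dt)-(T_g\hat\lambda-\hat\lambda)^x\,dt\Big\},\\
\hat\psi_b(g)&=\Pn V_b^{T_g\hat\lambda}(0,L).
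\end{align*}
Theorem~\ref{thm:main}(b) gives
\begin{equation}\label{eq:key}
\frac{d}{d\eps}\Big|_{\eps=0}\ell(g+\eps b)=D_b(T_g\hat\lambda,\hat w)\qquad\text{for all }g,b\in\BB .
\end{equation}

\subsection{Finitely many parameters}

Let $a_1,\dots,a_d$ be linearly independent, and collect the corresponding quantities in vectors $\Psi$, $\hat\psi$ and $\phi^*$. By \eqref{eq:key}, a stationary point of $\eps\mapsto\Pn\ell(\eps\cdot a)$ solves all $d$ efficient influence curve equations exactly. Let $\mathcal C_n$ be the connected component of $\{\eps:\Pn\ell(\eps\cdot a)\ge0\}$ containing zero. Any continuous ascent from the initial fit stays in $\mathcal C_n$.

\begin{thm}\label{thm:finite}
Suppose that Assumption~\ref{ass} holds and $\delta_Q\delta_G=o_P(1)$. With probability tending to one, $\mathcal C_n$ is compact and the maximizer over it is stationary. Every choice of stationary point $\hat\eps\in\mathcal C_n$ satisfies
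\[
\hat\psi(\hat\eps\cdot a)-\Psi(\lambda_0)=O_P(n^{-1/2}+\delta_Q\delta_G).
\]
If moreover $\delta_Q+\delta_G=o_P(1)$ and $\delta_Q\delta_G=o_P(n^{-1/2})$, then
\[
\hat\psi(\hat\eps\cdot a)-\Psi(\lambda_0)=\Pn\phi^*+o_P(n^{-1/2}).
\]
\end{thm}

The first conclusion does not require $\hat\lambda$ to be near the truth, or to converge at all.

\subsection{Infinitely many parameters}

Let $\AAA$ be a countable subset of the unit ball of $\BB$. Let $\KK$ be the set of finite sums $\sum_jc_ja_j$ with $a_j\in\AAA$ and $\sum_j|c_j|\le1$. We assume that, for some $p\in(0,2)$, the covering numbers satisfy
\begin{equation}\label{eq:entropy}
\sup_m\log N(r,\KK,L_2(m))\le Cr^{-p},\qquad 0<r\le1,
\end{equation}
where $m$ ranges over probability measures on $\ZZ$. This holds for every VC class $\AAA$ (van der Vaart and Wellner, 1996, Section~2.6.3). It therefore holds for the collection of all functions in \eqref{eq:class}, with $j\ge1$ and $s/\tau$ rational. The conclusions extend to all $s$ by right-continuity.

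Fix $M\ge1$, and let $\eta_n=n^{-1/2}/\log n$ and $S(g)=\sup_{a\in\AAA}|\Pn D_a(T_g\hat\lambda,\hat w)|$. We ascend the fixed function $\Pn\ell$ from $g_0=0$ as follows.
\begin{enumerate}
\item If $S(g_j)\le\eta_n$, stop. Otherwise choose $a\in\AAA\cup(-\AAA)$ whose score $\Pn D_a(T_{g_j}\hat\lambda,\hat w)$ is at least $3S(g_j)/4$.
\item Increase $t$ from zero until the score of $a$ at $g_j+ta$ first equals $S(g_j)/2$. Set $g_{j+1}=g_j+ta$ and repeat. Stop at once if the sum of the step lengths reaches $M$.
\end{enumerate}
Let $\hat g$ be an iterate with the smallest value of $S$.

\begin{thm}\label{thm:infinite}
Under Assumption~\ref{ass} and \eqref{eq:entropy}, the procedure stops after finitely many steps for every sample.
\begin{enumerate}
\item[(a)] If $\delta_Q\delta_G=o_P(1)$, then for a constant $C_0$ that does not depend on $M$,
\[
\sup_{b\in\KK}|\hat\psi_b(\hat g)-\Psi_b(\lambda_0)|\le C_0/M+o_P(1).
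\]
\item[(b)] If $\delta_Q^2=o_P(\eta_n)$, then $S(\hat g)\le\eta_n$ with probability tending to one, and
\[
\|T_{\hat g}\hat\lambda-\lambda_0\|=O_P\big(\delta_Q+n^{-1/2}(\log n)^{4/(2-p)}\big).
\]
If also $\delta_G=O_P(n^{-1/4})$, then
\[
\sup_{b\in\KK}|\hat\psi_b(\hat g)-\Psi_b(\lambda_0)-\Pn\phi_b^*|=o_P(n^{-1/2}).
\]
In that case $\sqrt n\{\hat\psi_b(\hat g)-\Psi_b(\lambda_0)\}$ converges weakly in $\ell^\infty(\KK)$ to a centered Gaussian process with covariance $P_0\phi_b^*\phi_{b'}^*$.
\end{enumerate}
\end{thm}

Thus one set of fitted intensities gives an efficient mean function, survival curve and family of event time distributions, all compatible with each other. The delta method covers smooth contrasts, such as the expected number of events per unit of expected time alive. The rate conditions hold whenever both initial estimators converge at rate $n^{-1/3}$ up to logarithms, the usual rate of the highly adaptive lasso.

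\section{Evaluation of the submodel}\label{sec:eval}

For $v=1$, equation \eqref{eq:bellman} becomes linear in $u=\exp(U_a^\lambda)$:
\[
-\partial_tu(t,H)=\sum_x\lambda^x\{e^{a^x}u(t,H^{t,x})-u(t,H)\},\qquad u(\tau,\cdot)=1 .
\]
Along an uncensored path, the log-likelihood ratio of $T_a\lambda$ to $\lambda$ telescopes to $f_a-U_a^\lambda(0,L)$. Hence $T_a$ tilts the law of the whole path by $e^{f_a}$, conditionally on $L$, and $u$ is the conditional expectation of the exponential of the remaining outcome. Paths simulated from the initial fit can be reweighted for every $a$.

Suppose now, as in Rytgaard and van der Laan (2024a), that the fitted intensities depend on past events through $j=\min\{N^y(t-),J-1\}$. Put $j^+=\min(j+1,J-1)$. To target the mean count and the risk of death jointly, take $a^y=\eps_y$ and $a^d=\eps_d$. For each value of $L$, solve
\[
-u_j'=\lambda_j^y(e^{\eps_y}u_{j^+}-u_j)+\lambda_j^d(e^{\eps_d}-u_j),\qquad u_j(\tau)=1 .
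\]
The updated intensities are
\[
\lambda_j^y\,e^{\eps_y}u_{j^+}/u_j\qquad\text{and}\qquad\lambda_j^d\,e^{\eps_d}/u_j .
\]
This is a backward matrix recursion of the same size as the one those authors use for the clever covariates. Letting $\eps_y$ and $\eps_d$ depend on $t$ and $j$ covers all targets in \eqref{eq:class}.

The updated intensities again depend on past events only through $j$. Without covariates, the model of all such Markov intensities is therefore closed under $T_a$. By \eqref{eq:bellman}, the same holds whenever $v$ depends on time alone. By Theorem~\ref{thm:main}(d), a minimizer of $\KL(\lambda_0\|\cdot)$ over a model closed under every $T_{\eps a}$ has the correct value of $\Psi_a$. This gives another explanation of why the Aalen--Johansen estimator remains valid for non-Markov processes under independent censoring (Datta and Satten, 2001).

\section{An example}\label{sec:example}

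Double robustness of the remainder \eqref{eq:rem} does not by itself make a targeting algorithm double robust. The main procedure of Rytgaard and van der Laan (2024a) multiplies $\hat\lambda^y$ by $e^\eps$, where
\begin{equation}\label{eq:intercept}
\Pn\int R_t\,\hat w\,h^y\,N^y(dt)=e^\eps\,\Pn\int R_t\,\hat w\,h^y\hat\lambda^y\,dt .
\end{equation}
The clever covariate $h^y$ can be negative, since an event may raise mortality.

Let $\tau=2$, with randomized treatment, no covariates, no censoring and $\hat w=w_0$. On $[0,1]$, a subject without events has a first event at rate one and cannot die. A subject with one event dies at rate one and has no further event. On $(1,2]$ nobody dies, and survivors have events at rate $\gamma$. The truth has $\gamma=1$. The initial fit has $\gamma=10$ and is otherwise correct, so the stopping criterion is not met.

The probability of surviving to time one is $2/e$. Solving \eqref{eq:linear} under the initial fit gives $h^y=1$ on $(1,2]$, and
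\[
h^y(t)=e^{-(1-t)}\{1-10(1-t)\},\qquad t\le1,
\]
for a subject without events. The first period contributes $\int_0^1e^{-t}h^y(t)\,dt=-4/e$ to the limits of both averages in \eqref{eq:intercept}. The second contributes $2/e$ on the left and $20/e$ on the right. The limiting equation is $-2=16e^\eps$. Hence, with probability tending to one, the first update has no solution.

Those authors also mention versions that put the clever covariate in the submodel, and the example does not concern these. Theorem~\ref{thm:finite} applies here with $\delta_G=0$. For $v=1$, our estimator is exactly the average count in the treated arm, whenever that average is positive.

\section{Discussion}\label{sec:disc}

The dependence of the clever covariates on the fit can be absorbed exactly into one backward equation. Targeting in continuous time is then likelihood estimation in a fixed model, for any number of outcomes, and can be analyzed as such. The limiting distribution is that of the augmented inverse probability weighted estimator, as it must be for an efficient estimator. The gain is a single fitted law, together with a proof that the algorithm producing it behaves as intended.

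We have assumed bounded weights and bounded log-intensities, and we take the rates of the initial estimators as given. For infinitely many targets, our efficiency result needs $\hat\lambda$ to converge slightly faster than $n^{-1/4}$. We do not know whether the product rate condition of Theorem~\ref{thm:finite} suffices for that procedure. We have not studied finite-sample performance numerically.

\appendix
\section{Supplementary Material}

Constants $C$ and $c>0$ may change between lines. They depend on $\tau$, $|\mathcal E|$ and bounds on the supremum norms of the outcomes, weights and log-intensities involved. In the statistical proofs they may also depend on $\lambda_0$ and the target class, but never on $n$ or the training sample.

\subsection{Backward equations}

\begin{lemma}\label{lem:dynkin}
(i) Let $F^x(t,H,k)$ be measurable, uniformly Lipschitz in $k$ and bounded at $k=0$. Then $-\partial_tZ=\sum_xF^x(t,H,\Delta^xZ)$ has a unique admissible solution.

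(ii) Let $\lambda\in\BB$ be nonnegative and $Z$ admissible, and put $r=-\partial_tZ-\sum_x\lambda^x\Delta^xZ$. For the process started from $H$ at time $t$,
\[
Z(t,H)=\EE_\lambda\Big[\int_t^\tau r(s,H_s)\,ds\,\Big|\,t,H\Big].
\]
In particular, $\|Z\|_\infty\le\tau\|r\|_\infty$.
\end{lemma}

\begin{proof}
The integrated equation in (i) is a contraction in the norm $\sup e^{\gamma(t-\tau)}|Z(t,H)|$ for large $\gamma$. For (ii), write $Z(\tau,\cdot)-Z(t,H)$ along the path as the integral of $\partial_sZ$ plus the sum of the jumps. Then compensate the jumps and use $Z(\tau,\cdot)=0$.
\end{proof}

Applying (ii) to $V_b^\lambda$ under $\lambda'$ gives $r=\sum_x\{\lambda h_b-\lambda'(h_b-b)\}^x$, with $h_b=h_b(\lambda)$. This proves \eqref{eq:diff}. We also record that $Z=V_b^\lambda-V_{b'}^{\lambda'}$ satisfies
\begin{equation}\label{eq:Vdiff}
-\partial_tZ=\sum_x\big\{\lambda\,\Delta Z+\lambda(b-b')+(\lambda-\lambda')h_{b'}(\lambda')\big\}^x .
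\end{equation}

The next lemma is the usual energy estimate for backward equations (El Karoui et al., 1997). It holds with any element of $\QQ$ in the role of $\lambda_0$.

\begin{lemma}\label{lem:energy}
If $Z$ is admissible and $|\partial_tZ|\le C\sum_x(|\Delta^xZ|+|b^x|)$, then
\[
\EE Z(0,L)^2+\|\Delta Z\|^2\le C\|b\|^2 .
\]
Consequently, for $\lambda,\lambda'\in\QQ$,
\begin{gather}
c\|b\|\le\|h_b(\lambda)\|\le C\|b\|,\label{eq:equiv}\\
\|h_b(\lambda)-h_b(\lambda')\|^2+\EE(V_b^\lambda-V_b^{\lambda'})(0,L)^2\le C\|\lambda-\lambda'\|^2 .\label{eq:lip}
\end{gather}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:dynkin}(ii), applied to $e^{\gamma t}Z^2$ under $\lambda_0$, gives
\begin{multline*}
\EE Z(0,L)^2+\EE_{\lambda_0}\int_0^\tau e^{\gamma t}\Big\{\gamma Z^2+\sum_x\lambda_0^x(\Delta^xZ)^2\Big\}dt\\
=-2\,\EE_{\lambda_0}\int_0^\tau e^{\gamma t}Z\Big\{\partial_tZ+\sum_x\lambda_0^x\Delta^xZ\Big\}dt .
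\end{multline*}
Since $\lambda_0$ is bounded below, Young's inequality bounds the integrand on the right by
\[
e^{\gamma t}\Big\{CZ^2+\tfrac12\sum_x\lambda_0^x(\Delta^xZ)^2+\sum_x(b^x)^2\Big\},
\]
with $C$ independent of $\gamma$. Taking $\gamma=C$ proves the first claim.

For $Z=V_b^\lambda$, the hypothesis holds with $b$, and also with $h_b(\lambda)$ in place of $b$. Since $h_b(\lambda)=b+\Delta Z$, this proves \eqref{eq:equiv}. Equation \eqref{eq:Vdiff} with $b'=b$ gives \eqref{eq:lip}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Existence and uniqueness.} Let $r_0=\sup\sum_x\lambda^x|\xi(a^x)|$ and $k_0=\|a\|_\infty+2\tau r_0$. Let $\tilde\xi$ be $\xi$ with its argument truncated to $[-k_0,k_0]$. It is nondecreasing and Lipschitz, so the truncated equation has an admissible solution $U$. Write
\[
\tilde\xi(a+\Delta U)=\xi(a)+q\,\Delta U,
\]
where $q$ is a bounded nonnegative difference quotient. Lemma~\ref{lem:dynkin}(ii) with intensities $\lambda q$ gives $\|U\|_\infty\le\tau r_0$. Hence $|a+\Delta U|\le k_0$, and $U$ solves \eqref{eq:bellman}. Any two admissible solutions solve a common truncated equation, so they coincide.

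Put $k_a^\lambda=a+\Delta U_a^\lambda$. On bounded sets of $a$ and $\log\lambda$,
\begin{equation}\label{eq:k}
\|k_a^\lambda\|_\infty\le C\|a\|_\infty,\qquad c\|a\|\le\|k_a^\lambda\|\le C\|a\| .
\end{equation}
The first bound was just shown. The second follows as \eqref{eq:equiv} did, because $|\partial_tU_a^\lambda|\le C\sum_x|(k_a^\lambda)^x|$.

\emph{(a)} We have $\xi(k+k')=\xi(k)+e^{vk}\xi(k')$. Adding the equations for $U_a^\lambda$ and $U_b^{T_a\lambda}$ and using uniqueness therefore gives
\begin{equation}\label{eq:cocycle}
U_{a+b}^\lambda=U_a^\lambda+U_b^{T_a\lambda}.
\end{equation}
Thus $T_{a+b}=T_bT_a$. Next, $T_a\lambda=\lambda'$ forces
\[
k_a^\lambda=k:=v^{-1}\log(\lambda'/\lambda),\qquad U_a^\lambda(t,H)=\int_t^\tau\sum_x\lambda^x\xi(k^x)(s,H)\,ds,
\]
and $a=k-\Delta U_a^\lambda$. Conversely, these formulas define an $a\in\BB$ with $T_a\lambda=\lambda'$.

\emph{(b)} The function $Z=U_b^\lambda-V_b^\lambda$ satisfies
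\[
-\partial_tZ=\sum_x\lambda^x\Delta^xZ+\sum_x\lambda^x\{\xi(k_b^\lambda)-k_b^\lambda\}^x .
\]
By \eqref{eq:k}, the last sum is $O(\|b\|_\infty^2)$. Lemma~\ref{lem:dynkin}(ii) gives, in supremum norm,
\begin{equation}\label{eq:first}
U_b^\lambda=V_b^\lambda+O(\|b\|_\infty^2),\qquad \log T_b\lambda=\log\lambda+v\,h_b(\lambda)+O(\|b\|_\infty^2).
\end{equation}
Apply this at $T_a\lambda$ and use (a) to obtain the derivative. It is continuous because \eqref{eq:Vdiff} and Lemma~\ref{lem:dynkin}(ii) give $\|h_b(\lambda)-h_b(\lambda')\|_\infty\le C\|b\|_\infty\|\lambda-\lambda'\|_\infty$.

\emph{(c)} By (b), the curve $T_{g(s)}\lambda(0)$ solves the same differential equation as $\lambda(s)$. On a compact interval, both log-intensities are bounded. By \eqref{eq:lip}, their distance $\zeta(s)$ in $L_2(m_0)$ satisfies $\zeta(s)\le C|\int_0^s\zeta(u)\,du|$. Gronwall's inequality gives $\zeta=0$.

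\emph{(d)} Apply Lemma~\ref{lem:dynkin}(ii) to $U_a^\lambda$ under $\lambda'$. With $k=k_a^\lambda$, this gives
\begin{equation}\label{eq:gibbs}
\Psi_a(\lambda')-\EE\,U_a^\lambda(0,L)=\int\{\lambda'k-\lambda\,\xi(k)\}\,dm_{\lambda'} .
\end{equation}
Since $T_a\lambda=\lambda e^{vk}$, the right side equals $\KL(\lambda'\|\lambda)-\KL(\lambda'\|T_a\lambda)$. \qed

\subsection{Proof of Theorem~\ref{thm:robust}}

\emph{(a)} Let $\Phi(\eps)=\EE\,U_{\eps\cdot a}^\lambda(0,L)$. By \eqref{eq:cocycle} and \eqref{eq:first}, $\nabla\Phi(\eps)=\Psi(\lambda(\eps))$. The measure $m_\lambda$ is continuous in total variation as a function of $\log\lambda\in\BB$. Hence \eqref{eq:diff} and Theorem~\ref{thm:main}(b) show that $\Phi$ has the continuous Hessian
\[
\partial_i\partial_j\Phi(\eps)=\int v\,h_{a_i}(\lambda(\eps))\,h_{a_j}(\lambda(\eps))\,\lambda(\eps)\,dm_{\lambda(\eps)} .
\]
It is positive definite by \eqref{eq:equiv} and linear independence. So $\nabla\Phi$ is an injective local diffeomorphism. Since $\lambda$ is arbitrary, $\Psi(\QQ)$ is open.

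Let $\psi\in\Psi(\QQ)$, and let $e_j$ denote the coordinate vectors. By openness, there are $r_0>0$ and $\lambda_{j,\pm}\in\QQ$ with $\Psi(\lambda_{j,\pm})=\psi\pm r_0e_j$. Theorem~\ref{thm:main}(d) gives $\eps\cdot(\psi\pm r_0e_j)-\Phi(\eps)\le\KL(\lambda_{j,\pm}\|\lambda)$. Therefore
\begin{equation}\label{eq:coercive}
\eps\cdot\psi-\Phi(\eps)\le\max_{j,\pm}\KL(\lambda_{j,\pm}\|\lambda)-r_0\max_j|\eps_j| .
\end{equation}
The left side thus attains its maximum, where $\nabla\Phi=\psi$. This proves surjectivity. For the last identity, apply Theorem~\ref{thm:main}(d) to both $\lambda'$ and $\lambda(\eps)$; the left sides agree.

\emph{(b)} If the curves exist, differentiation shows that $v\,h_a(\lambda_\beta)$ lies in the span of $\dot\theta_\beta$. Then \eqref{eq:score} and \eqref{eq:diff} give robustness.

Conversely, assume robustness and fix $\beta$. Every $k\in\BB$ equals $h_b(\lambda_\beta)$ for some $b\in\BB$: take $V(t,H)=\int_t^\tau\sum_x\lambda_\beta^xk^x(s,H)\,ds$ and $b=k-\Delta V$. Choose $b_j$ with $h_{b_j}(\lambda_\beta)=\dot\theta_{\beta,j}/v$. By \eqref{eq:diff}, equation \eqref{eq:score} says exactly that $\Psi_{b_j}(\lambda')=\Psi_{b_j}(\lambda_\beta)$ for all $j$.

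Suppose that $v\,h_a(\lambda_\beta)$ is not in the span of $\dot\theta_\beta$. By \eqref{eq:equiv}, $a$ and the $b_j$ are then linearly independent. Their joint range is open by (a). So some $\lambda'$ matches $\lambda_\beta$ in all the $\Psi_{b_j}$ but not in $\Psi_a$, which contradicts robustness.

Hence $v\,h_a(\lambda_\beta)=c(\beta)\cdot\dot\theta_\beta$ a.e. The coefficient $c(\beta)$ is continuous, because the Gram matrix of $\dot\theta_\beta$ in $L_2(m_0)$ is continuous and invertible. Peano's theorem gives a local solution of $\beta'(\eps)=c(\beta(\eps))$. By Theorem~\ref{thm:main}(c), it is the required curve. \qed

\subsection{Empirical process and likelihood bounds}

We now condition on the training sample. Let $\KK$ satisfy \eqref{eq:entropy} and fix $M$. For $b\in\KK$ and $g\in M\KK$, write
\[
D_{b,g}=D_b(T_g\hat\lambda,\hat w),\qquad\Gamma_{b,g}=\Gamma_b(T_g\hat\lambda,\hat w),\qquad\Gamma_b^0=\Gamma_b(\lambda_0,w_0).
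\]
Let $\Gn=\sqrt n(\Pn-P_0)$. Let $\bar N$ be a subject's total number of events while $R_t=1$. It is stochastically dominated by a Poisson variable. The martingale isometry, \eqref{eq:equiv} and \eqref{eq:lip} give
\begin{equation}\label{eq:L2}
\|D_{b,g}\|_{L_2(P_0)}\le C\|b\|,\qquad\|\Gamma_{b,g}-\Gamma_b^0\|_{L_2(P_0)}\le C(\|T_g\hat\lambda-\lambda_0\|+\delta_G).
\end{equation}

\begin{lemma}\label{lem:emp}
We have $|D_{b,g}-D_{b,g'}|\le C(1+\bar N)\|g-g'\|_\infty$. Let $\mathcal F$ be any of the classes $\{D_{b,g}\}$, $\{\Gamma_{b,g}\}$ and $\{\Gamma_{b,g}-\Gamma_b^0\}$. Then $\EE\sup_{f\in\mathcal F}|\Gn f|\le C$, and for $0<\sigma\le1$,
\[
\EE\sup\{|\Gn f|:f\in\mathcal F,\ P_0f^2\le\sigma^2\}\le C(\sigma^{1-p/2}+\sigma^{-p}n^{-1/2}\log n).
\]
The class $\{\Gamma_b^0\}$ is Donsker.
\end{lemma}

\begin{proof}
The function $Z=U_g^{\hat\lambda}-U_{g'}^{\hat\lambda}$ satisfies $-\partial_tZ=\sum_x\tilde\lambda^x(\Delta Z+g-g')^x$, where $\tilde\lambda$ is $\hat\lambda$ times a bounded nonnegative difference quotient of $\xi$. Let the constant $B'$ bound all such $\tilde\lambda$ and all $T_g\hat\lambda$. From any starting point, the law of a process with intensities at most $B'$ has density at most $e^{|\mathcal E|B'\tau}$ with respect to the law with intensity $B'$ on $\ZZ$. Define positive kernels of bounded mass by
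\begin{align*}
\kappa b(t,H)&=\EE_{B'}\Big[\int_t^\tau\sum_xb^x(s,H_s)\,ds\,\Big|\,t,H\Big],\\
(\mathcal Jb)^x(t,H)&=b^x(t,H)+\kappa b(t,H)+\kappa b(t,H^{t,x}).
\end{align*}
Lemma~\ref{lem:dynkin}(ii) gives $|Z|\le C\kappa|g-g'|$, and so $|T_g\hat\lambda-T_{g'}\hat\lambda|\le C\mathcal J|g-g'|$. Applying the same argument to \eqref{eq:Vdiff} gives
\begin{align*}
|V_b^{T_g\hat\lambda}-V_{b'}^{T_{g'}\hat\lambda}|&\le C\kappa\big(|b-b'|+\mathcal J|g-g'|\big),\\
|h_b(T_g\hat\lambda)-h_{b'}(T_{g'}\hat\lambda)|&\le C\mathcal J\big(|b-b'|+\mathcal J|g-g'|\big).
\end{align*}
Integrate these bounds against $R_t\{N^x(dt)+dt\}$. We obtain a measure $\nu_O$ on $\ZZ$, not depending on $b,b',g,g'$ and of mass at most $F=C(1+\bar N)$, such that
\[
|D_{b,g}-D_{b',g'}|+|\Gamma_{b,g}-\Gamma_{b',g'}|\le\int(|b-b'|+|g-g'|)\,d\nu_O .
\]
This proves the first claim. Taking $b'=0$ and $g'=g$ shows that $F$ is an envelope. The suprema are measurable because $\AAA$ is countable.

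For a finitely supported probability measure $P'$, put $m=P'[F\nu_O]/P'F^2$, which has mass at most one. By Cauchy--Schwarz, the left side of the last display has $L_2(P')$ norm at most
\[
\|F\|_{L_2(P')}\big(\|b-b'\|_{L_2(m)}+\|g-g'\|_{L_2(m)}\big).
\]
By \eqref{eq:entropy}, the uniform entropy relative to $F$ is thus at most $Cr^{-p}$. The argument also applies to $\Gamma_b^0$, and hence to the differences. In each case the uniform entropy integral satisfies $I(\delta)\le C\delta^{1-p/2}$. This gives the global bound and the Donsker property (van der Vaart and Wellner, 1996, Theorems~2.14.1 and~2.5.2).

Theorem~5.2 of Chernozhukov et al.\ (2014) states that, for a class with second moments at most $\sigma^2\le P_0F^2$, the expected supremum of $|\Gn|$ is at most a constant times
\[
I(\delta)\|F\|_{L_2(P_0)}+\frac{\|\max_iF(O_i)\|_2\,I(\delta)^2}{\delta^2\sqrt n},\qquad\delta=\sigma/\|F\|_{L_2(P_0)} .
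\]
We may take $F\ge1$, and $\|\max_iF(O_i)\|_2\le C\log n$. The local bound follows.
\end{proof}

By \eqref{eq:ipw}, with $k=k_g^{\hat\lambda}$,
\begin{equation}\label{eq:pop}
P_0\ell(g)=\int(\hat w/w_0)\{\lambda_0k-\hat\lambda\,\xi(k)\}\,dm_0 .
\end{equation}
On bounded sets, $\xi(k)-k\ge ck^2$. Together with \eqref{eq:k}, this gives, for $\|g\|_\infty\le M$,
\begin{equation}\label{eq:curv}
P_0\ell(g)\le C\delta_Q\|g\|-c\|g\|^2,\qquad\|T_g\hat\lambda-\lambda_0\|\le\delta_Q+C\|g\| .
\end{equation}
Maximizing the integrand of \eqref{eq:pop} pointwise over $k\in\R$ shows that $P_0\ell(g)\le C_1$ for all $g$, where $C_1$ does not depend on $M$.

For $g\in s\KK$ with $0<s\le M$, identity \eqref{eq:key} gives
\begin{equation}\label{eq:line}
(\Pn-P_0)\ell(g)=s\,n^{-1/2}\int_0^1\Gn D_{g/s,\,tg}\,dt .
\end{equation}
Finally, \eqref{eq:rem} gives
\begin{equation}\label{eq:expand}
\hat\psi_b(g)-\Psi_b(\lambda_0)=(\Pn-P_0)\Gamma_{b,g}-\Pn D_{b,g}+\mathrm{Rem},\qquad|\mathrm{Rem}|\le C\delta_G\|T_g\hat\lambda-\lambda_0\| .
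\end{equation}
If a random $\hat g\in M\KK$ satisfies $\|T_{\hat g}\hat\lambda-\lambda_0\|+\delta_G=o_P(1)$, then \eqref{eq:L2} and Lemma~\ref{lem:emp} give
\begin{equation}\label{eq:equi}
\sup_{b\in\KK}|(\Pn-P_0)\Gamma_{b,\hat g}-\Pn\phi_b^*|=o_P(n^{-1/2}).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:finite}}

After rescaling, take $\AAA=\{a_1,\dots,a_d\}$. Then \eqref{eq:entropy} holds. Write $|\eps|=\sum_j|\eps_j|$. By linear independence, $\|\eps\cdot a\|$ is bounded above and below by multiples of $|\eps|$.

Apply \eqref{eq:coercive} with $\psi=\Psi(\lambda_0)$ and base point $\hat\lambda$. The $\lambda_{j,\pm}$ can be chosen independently of $\hat\lambda$ and $v$, so Assumption~\ref{ass} bounds the divergences uniformly. Hence there is a nonrandom $M$ such that $\eps\cdot\psi-\Phi(\eps)\le-1$ when $|\eps|=M$. On this sphere we have two bounds:
\[
P_0\ell(\eps\cdot a)\le-1+C\delta_G\qquad\text{and}\qquad P_0\ell(\eps\cdot a)\le-c+C\delta_Q .
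\]
The first follows by comparing \eqref{eq:pop} with \eqref{eq:gibbs}, and the second is \eqref{eq:curv}.

Now $\min(\delta_Q,\delta_G)=o_P(1)$. Also, by \eqref{eq:line} and Lemma~\ref{lem:emp}, $|(\Pn-P_0)\ell(\eps\cdot a)|\le|\eps|\,O_P(n^{-1/2})$ uniformly on the ball $|\eps|\le M$. So, with probability tending to one, $\Pn\ell$ is negative on the sphere, and $\mathcal C_n$ is a compact subset of the ball. A maximizer over $\mathcal C_n$ is stationary. Otherwise, a short segment in the gradient direction would remain in $\mathcal C_n$ and increase $\Pn\ell$.

For a stationary $\hat\eps\in\mathcal C_n$, we have $\Pn\ell(\hat\eps\cdot a)\ge0$. Then \eqref{eq:curv} gives
\[
c|\hat\eps|^2\le\{C\delta_Q+O_P(n^{-1/2})\}\,|\hat\eps| .
\]
Thus $\|T_{\hat\eps\cdot a}\hat\lambda-\lambda_0\|=O_P(\delta_Q+n^{-1/2})$. In \eqref{eq:expand}, the first term is $O_P(n^{-1/2})$, the second is zero, and the third is $O_P(\delta_G\delta_Q+\delta_Gn^{-1/2})$. This proves the first conclusion. The second follows from \eqref{eq:equi}. \qed

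\subsection{Proof of Theorem~\ref{thm:infinite}}

A completed step lowers the chosen score by more than $\eta_n/4$. By Lemma~\ref{lem:emp}, its length is at least $c\eta_n/\Pn(1+\bar N)$. The total length is at most $M$, so the procedure stops.

During step $j$, identity \eqref{eq:key} shows that $\Pn\ell$ increases at rate at least $S(g_j)/2$. Hence the point $g$ reached after total length $s$ satisfies
\begin{equation}\label{eq:ascent}
g\in s\KK,\qquad\Pn\ell(g)\ge\tfrac12s\max\{\eta_n,S(\hat g)\}.
\end{equation}
By linearity, $S(g)=\sup_{b\in\KK}|\Pn D_{b,g}|$.

\emph{(a)} By \eqref{eq:line}, $(\Pn-P_0)\ell=O_P(n^{-1/2})$ uniformly on $M\KK$. Either $S(\hat g)\le\eta_n$, or the total length reaches $M$. In the second case, \eqref{eq:ascent} gives $S(\hat g)\le2C_1/M+o_P(1)$. Since $\Pn\ell(\hat g)\ge0$, \eqref{eq:curv} gives $\|T_{\hat g}\hat\lambda-\lambda_0\|\le C\delta_Q+o_P(1)$. Inserting these bounds in \eqref{eq:expand} proves (a), with $C_0=2C_1$.

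\emph{(b)} Let $r_n=(\log n)^{-4/(2-p)}$. By Lemma~\ref{lem:emp},
\[
\Xi_n=\sup_{b,g\in\KK}|\Gn D_{b,g}|=O_P(1).
\]
By \eqref{eq:L2} and the same lemma, the supremum restricted to $\|b\|\le r_n$ is $O_P((\log n)^{-2})$. We work on the event that it is at most $1/(4\log n)$, whose probability tends to one.

Consider any point $g$ on the path with total length $0<s\le1$. If $\|g\|\le r_ns$, then \eqref{eq:line} gives $|(\Pn-P_0)\ell(g)|\le s\eta_n/4$. Otherwise $s<\|g\|/r_n$, and it gives $|(\Pn-P_0)\ell(g)|\le\Xi_nn^{-1/2}\|g\|/r_n$. In both cases, \eqref{eq:ascent} and \eqref{eq:curv} imply
\[
\tfrac14s\eta_n+c\|g\|^2\le(C\delta_Q+\Xi_nn^{-1/2}/r_n)\,\|g\| .
\]
Put $\rho_n=\delta_Q+n^{-1/2}/r_n$. Uniformly over these points,
\[
\|g\|=O_P(\rho_n),\qquad s=O_P(\rho_n^2/\eta_n)=o_P(1).
\]
So, with probability tending to one, the path never reaches length one. The procedure must then stop because $S\le\eta_n$. By \eqref{eq:curv}, $\|T_{\hat g}\hat\lambda-\lambda_0\|=O_P(\rho_n)$, as claimed.

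Finally, $\rho_n=o_P(n^{-1/4})$. If $\delta_G=O_P(n^{-1/4})$, the last two terms of \eqref{eq:expand} are therefore $o_P(n^{-1/2})$, uniformly in $b$. The expansion follows from \eqref{eq:equi}, and weak convergence from the Donsker property in Lemma~\ref{lem:emp}. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andersen, P. K., Borgan, \O., Gill, R. D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.

Baer, B. R., Bui, T., Mork, D., Strawderman, R. L. and Ertefaie, A. (2023). Causal inference for the expected number of recurrent events in the presence of a terminal event. arXiv:2306.16571.

Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. \emph{Biometrics} 61, 962--973.

Barndorff-Nielsen, O. (1978). \emph{Information and Exponential Families in Statistical Theory}. Wiley.

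Cai, W. and van der Laan, M. J. (2020). One-step targeted maximum likelihood estimation for time-to-event outcomes. \emph{Biometrics} 76, 722--733.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. \emph{Annals of Statistics} 42, 1564--1597.

Cho, B., Mukhin, Y., Gan, K. and Malenica, I. (2024). Kernel debiased plug-in estimation. \emph{International Conference on Machine Learning}.

Cook, R. J. and Lawless, J. F. (1997). Marginal analysis of recurrent events and a terminating event. \emph{Statistics in Medicine} 16, 911--924.

Cortese, G. and Scheike, T. H. (2022). Efficient estimation of the marginal mean of recurrent events. \emph{Journal of the Royal Statistical Society C} 71, 1787--1821.

Cortese, G. and Scheike, T. H. (2026). Efficient estimation of regression models for recurrent events in presence of terminal events. arXiv:2611.06431.

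Csisz\'ar, I. (1975). $I$-divergence geometry of probability distributions and minimization problems. \emph{Annals of Probability} 3, 146--158.

Datta, S. and Satten, G. A. (2001). Validity of the Aalen--Johansen estimators of stage occupation probabilities and Nelson--Aalen estimators of integrated transition hazards for non-Markov models. \emph{Statistics and Probability Letters} 55, 403--411.

El Karoui, N., Peng, S. and Quenez, M. C. (1997). Backward stochastic differential equations in finance. \emph{Mathematical Finance} 7, 1--71.

Evans, R. J. and Didelez, V. (2024). Parameterizing and simulating from causal models. \emph{Journal of the Royal Statistical Society B} 86, 535--568.

Li, D. and Gan, K. (2025). Targeted maximum likelihood learning: an optimization perspective.

M\"uller, J. and Cayci, S. (2024). Essentially sharp estimates on the entropy regularization error in discrete discounted Markov decision processes. arXiv:2406.04163.

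Neu, G., Jonsson, A. and G\'omez, V. (2017). A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798.

Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Mathematical Modelling} 7, 1393--1512.

Rosenblum, M. and van der Laan, M. J. (2010). Simple, efficient estimators of treatment effects in randomized trials using generalized linear models to leverage baseline variables. \emph{International Journal of Biostatistics} 6(1).

Ryalen, P. C., Stensrud, M. J. and R{\o}ysland, K. (2026). On causal inference with marked point process data. arXiv:2604.12977.

Rytgaard, H. C., Gerds, T. A. and van der Laan, M. J. (2022). Continuous-time targeted minimum loss-based estimation of intervention-specific mean outcomes. \emph{Annals of Statistics} 50, 2469--2491.

Rytgaard, H. C. W. and van der Laan, M. J. (2024a). Nonparametric efficient causal estimation of the intervention-specific expected number of recurrent events with continuous-time targeted maximum likelihood and highly adaptive lasso estimation. arXiv:2404.01736.

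Rytgaard, H. C. W. and van der Laan, M. J. (2024b). One-step targeted maximum likelihood estimation for targeting cause-specific absolute risks and survival curves. \emph{Biometrika} 111, 129--145.

Stitelman, O. M., De Gruttola, V. and van der Laan, M. J. (2012). A general implementation of TMLE for longitudinal data applied to causal inference in survival analysis. \emph{International Journal of Biostatistics} 8(1).

Todorov, E. (2007). Linearly-solvable Markov decision problems. \emph{Advances in Neural Information Processing Systems} 19.

van der Laan, M. J. (2017). A generally efficient targeted minimum loss based estimator based on the highly adaptive lasso. \emph{International Journal of Biostatistics} 13(2).

van der Laan, M. J. and Gruber, S. (2016). One-step targeted minimum loss-based estimation based on universal least favorable one-dimensional submodels. \emph{International Journal of Biostatistics} 12, 351--378.

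van der Laan, M. J. and Robins, J. M. (2003). \emph{Unified Methods for Censored Longitudinal Data and Causality}. Springer.

van der Laan, M. J. and Rubin, D. (2006). Targeted maximum likelihood learning. \emph{International Journal of Biostatistics} 2(1).

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wei, H. (2026). Recursive-head geometry and order-free efficient inference in finite-state nested Markov models. arXiv:2609.17939.

Ziebart, B. D., Bagnell, J. A. and Dey, A. K. (2010). Modeling interaction via the principle of maximum causal entropy. \emph{International Conference on Machine Learning}.

\endgroup
\end{document}
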